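# Probe, Zoom, Accelerate: Stochastic Optimization under Generalized Smoothness without a Distance Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex $(L_0,L_1)$-smooth function from stochastic gradients with norm-sub-Gaussian noise. The best known accelerated methods take an upper bound on the initial distance as an input, and their cost is quadratic in that bound however loose it is. We propose ZAP-SG, which receives no distance bound, gap bound, smoothness constant or target accuracy. It needs an arbitrarily small length $r_0$ and a crude bound on the noise. Let $R$ be the true distance to the solution set, or $r_0$ if that is larger. For every $\varepsilon>0$, the method is $\varepsilon$-optimal with probability $1-\alpha$ once its budget reaches

$$O\Big(L_1R+\sqrt{\tfrac{L_0R^2}{\varepsilon}}+\Big(1+\tfrac{\sigma^2R^2}{\varepsilon^2}\Big)\Big(\log\tfrac e\alpha+\log\log\tfrac{eR}{r_0}\Big)\Big).$$

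This is the minimax complexity for known parameters, with one iterated logarithm added to the confidence term. We prove that this addition is necessary. The method also adapts to the actual variance of the noise. For strongly convex objectives, a self-terminating variant needs no iterated logarithm.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is convex and only unbiased stochastic gradients are available. The curvature of $f$ may be as large as $L_0+L_1\|\nabla f(x)\|$, as in the model of Zhang et al. (2020). At distance $R$ from a minimizer, the gradient and the function gap can then be exponential in $L_1R$.

With exact gradients, accelerated methods for this class were given by Gorbunov et al. (2025), Vankov et al. (2025) and Tyurin (2026). Borodich and Kovalev (2025) gave an adaptive one. Rudomanov et al. (2026a) proved that $\Omega(L_1R)$ calls are necessary.

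With stochastic gradients, Gaash et al. (2025) obtained non-accelerated high-probability rates and asked for tuning-free methods. Dvinskikh et al. (2026) introduced the accelerated method ARC-SG, whose convex theorem is our starting point. Given a certificate $R_0\ge\|x^0-x^\star\|$, it attains the optimal powers of $\varepsilon$, multiplied by powers of $\bar\kappa=1+3L_1R_0$. El Bakkali El Kadi and Gorbunov (2026) treated heavy tails.

The closest result is due to Rudomanov et al. (2026b, Theorem 2.6). They consider methods that know $L_0,L_1,R_0,\sigma,\varepsilon,\alpha$. For $\alpha\le1/4$ and $4\varepsilon\le L_0R_0^2$, they show that the dimension-free minimax complexity is

$$\Theta\Big(1+L_1R_0+\sqrt{L_0R_0^2/\varepsilon}+\frac{\sigma^2R_0^2}{\varepsilon^2}\log\frac e\alpha\Big).\tag{1}$$

Their symmetric smoothness condition is equivalent to ours up to absolute factors in $L_0$ and $L_1$.

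Bound (1) is a function of the certificate. If $R_0$ overestimates the distance by a factor of $1000$, the statistical term grows by $10^6$. A tight certificate is rarely available, because it concerns the unknown solution.

Adaptation to the distance has been studied under classical assumptions. Carmon and Hinder (2022) tune non-accelerated SGD by bisection and lose iterated-logarithmic factors. For smooth functions, Kreisler et al. (2024) attain the accelerated rate up to polylogarithmic factors. For Lipschitz functions, Carmon and Hinder (2024) show that an iterated logarithm cannot be avoided. They, Attia and Koren (2024), and Khaled and Jin (2024) also show that the distance and the noise scale cannot both be entirely unknown.

We determine the price of an unknown distance under generalized smoothness. Rerunning a tuned method inside a bisection does not give this price. It multiplies every term of (1) by the number of runs, and the stepsizes of each run still require $L_0$ and $L_1$. We instead build a *probe* that tests a radius without knowing the smoothness constants. We then run a search in which coarse questions receive cheap, unreliable answers and only fine questions receive expensive ones.

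| Method | Class | Inputs besides $x^0,\alpha$ | Leading terms |
|---|---|---|---|
| Dvinskikh et al. (2026) | $(L_0,L_1)$ | $R_0,L_0,L_1,\sigma,\varepsilon$, gap bound | $\tilde O\big(L_1R_0+\bar\kappa^{1/2}\sqrt{L_0R_0^2/\varepsilon}+\bar\kappa^3\sigma^2R_0^2/\varepsilon^2\big)$ |
| Rudomanov et al. (2026b) | $(L_0,L_1)$ | $R_0,L_0,L_1,\sigma,\varepsilon$ | (1) |
| Kreisler et al. (2024) | $L_1=0$ | $r_0$, crude noise bound | $\tilde O\big(\sqrt{L_0R^2/\varepsilon}+\sigma^2R^2/\varepsilon^2\big)$ |
| **Theorem 1** | $(L_0,L_1)$ | $r_0$, crude noise bound, budget | $O\big(L_1R+\sqrt{L_0R^2/\varepsilon}+\Lambda_R\,\sigma^2R^2/\varepsilon^2\big)$ |

*Table 1. $R_0$ is a certificate, $R$ is the true distance floored at $r_0$, and $\Lambda_R=\log(e/\alpha)+\log\log(eR/r_0)$.*

**Contributions.**

- We replace the certificate in (1) by the true distance, without knowledge of $L_0$, $L_1$ or $\varepsilon$. The two deterministic terms lose only an absolute constant. To our knowledge, this bound is new even for $L_1=0$.
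- The leading statistical term depends on the actual variance. The supplied noise bound enters only a lower-order term.
- We show that the iterated logarithm is necessary, and that a lower-order term of this form is necessary too.
- For strongly convex objectives, we remove the cross term and the statistical burn-ins of ARC-SG, again without $R_0$, $L_0$ or $L_1$.

## 2 Preliminaries

Let $x^\star$ be a minimizer nearest to $x^0$, and put $f^\star=f(x^\star)$. We write $\log_+a=\max\{1,\log a\}$, $[a]_+=\max\{a,0\}$ and $\mathbb B(r)=\{x:\|x\|\le r\}$.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and it attains its minimum.

**Assumption 2 (Generalized smoothness).** For some $L_0>0$ and $L_1\ge0$, whenever $L_1\|y-x\|\le1$,
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|.$$

**Assumption 3 (Sub-Gaussian oracle).** A call at $x$ returns $g(x,\xi)=\nabla f(x)+\zeta$, where $\xi$ is a fresh i.i.d. sample. For a known $\sigma>0$ and every $x$, we have $\mathbb E\zeta=0$ and $\mathbb E\exp(\|\zeta\|^2/\sigma^2)\le e$.

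This is the setting of Dvinskikh et al. (2026). The bound $\sigma$ may be loose, and exact gradients are covered by an arbitrarily small $\sigma$. The actual variance
$$\sigma_2^2:=\sup_x\mathbb E\|\zeta\|^2\le\sigma^2$$
is not given to the method. We measure the effect of noise by
$$\phi(v):=\frac{\sigma_2}{\sqrt v}+\frac{\sigma\sqrt{\log_+v}}{v},\qquad v>0.$$
This function is decreasing, and $\phi(v/a)\le a\,\phi(v)$ for $a\ge1$.

**Gradient growth.** Applying Assumption 2 along a subdivision of $[x,y]$ gives the growth lemma of Dvinskikh et al. (2026): for all $x,y$,
$$\|\nabla f(y)\|\le e^{L_1\|y-x\|}\big(\|\nabla f(x)\|+L_0\|y-x\|\big).\tag{2}$$

**Ball minima.** Take a given center as the origin. Let $u_r$ minimize $f$ on $\mathbb B(r)$, and put $F(r)=f(u_r)$. The function $F$ is convex and nonincreasing, and it equals $f^\star$ once the ball contains a minimizer. Optimality of $u_r$ gives $\langle\nabla f(u_r),u_r\rangle=-r\|\nabla f(u_r)\|$. Hence, by convexity,
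$$f(x)-F(r)\ge\|\nabla f(u_r)\|\,(r-\|x\|).\tag{3}$$

## 3 The ZAP-SG Method

The name stands for Zooming Accelerated Probes for Stochastic optimization under Generalized smoothness. We first describe the inner routine and then the search that calls it.

**The inner routine: a two-phase probe.** A probe receives a center, a radius $r$, a call budget $T$ and a confidence parameter $m\ge1$. It answers *up* when it finds evidence that the solution is far away, and *down* otherwise.

Phase I takes the long normalized steps of Rudomanov et al. (2026b), but without their threshold, which depends on $L_0$ and $L_1$. Phase II uses the accelerated extragradient step of Monteiro and Svaiter (2013) and Kavis et al. (2019). Its weights are damped as in Carmon et al. (2022) and Rudomanov et al. (2026b). What we add is an observable error account $E$, which replaces every use of the smoothness constants and the variance.

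**Algorithm 1: Probe$(r,T,m)$, with the center taken as the origin.**

Let $n$ be the largest power of $4$ not exceeding $2^{-23}T$. Set
$$b=r/512,\qquad J=3+\log_+(T/m),\qquad\gamma=8\sigma m\sqrt J.$$

1. *Phase I.* Put $w_0=0$. For $t=0,\dots,n-1$, query $g_t$ at $w_t$ and set $w_{t+1}=\Pi_{\mathbb B(r)}(w_t-rv_t/\sqrt n)$. Here $v_t=g_t/\|g_t\|$, or any unit vector if $g_t=0$. Let $(w,g_w)$ be the pair $(w_t,g_t)$ with the smallest $\|g_t\|$.
2. *Phase II.* Put $x=w$, $z=0$ and $A=A_0:=b/(\|g_w\|+\gamma)$.
3. For each level $k=\sqrt n,2\sqrt n,4\sqrt n,\dots,n$, set
$$\rho=bk/n,\qquad E=0,\qquad\bar A=\min\{\Gamma A,\ k\rho/\gamma\},$$
where $\Gamma=e^{\sqrt n}$ at the first level and $\Gamma=4$ afterwards. While $A<\bar A$, perform the following step.
   - Query $g'$ at $y=\frac{kx+z}{k+1}$. Put $\eta=\min\{A/k,\ \rho/\|g'\|\}$ and $\tilde z=z-\eta g'$.
   - Query $g$ and $g''$ at $\tilde y=\frac{kx+\tilde z}{k+1}$.
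   - Add to $E$ the charge $\chi=\eta^2\big([\|g-g'\|^2-\frac12\|g'\|^2]_++m\|g-g''\|^2\big)$. If now $E>\rho^2$, *discard* the step and end the level.
   - Otherwise *accept* it: $x\leftarrow\frac{Ax+\eta\tilde z}{A+\eta}$, $z\leftarrow z-\eta g$, $A\leftarrow A+\eta$. If $\|z\|>r/4$, return $(\text{up},x)$.
4. Return $(\text{down},x,\nu)$ with $\nu=r/A$. Do the same as soon as another step would exceed $T$ calls.

**Proposition 1 (Probe guarantee).** There is an absolute constant $C_1$ such that the following holds for all $T\ge C_1$. The output satisfies $\|x\|\le r$, and with probability at least $1-5e^{-m}$:

- **(a)** if the answer is up, then $f(x)<F(r/16)$;
- **(b)** if the answer is down, then $f(x)\le F(2r)+\nu r$;
- **(c)** if the answer is down and $T\ge C_1L_1r$, then $\nu\le C_1\big(L_0r/T^2+\phi(T/m)\big)$.

We call a probe *truthful* if (a)–(c) hold. A truthful up shows that no minimizer lies within $r/16$ of the center. Parts (a) and (b) use no smoothness, so they stay valid at radii far too large for the budget.

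**The outer routine: bracketing and zooming.** All probes are now centered at $x^0$. Probing *index* $i\in\mathbb Z$ means using the radius $r_i=2^ir_0$. Indices $i\le0$ answer up without any oracle call and count as truthful.

The doubly exponential bracket follows Carmon and Hinder (2022). The zoom is a relative of noisy binary search with backtracking (Feige et al., 1994). It differs in two respects. The cost of an answer depends on the resolution, and an arbitrarily long range of indices may answer either way.

**Algorithm 2: ZAP-SG$(x^0,r_0,\sigma,\alpha,N)$.**

Put $B=2^{-13}N$ and $\Lambda=\lceil\log(60/\alpha)\rceil$. A probe with parameter $m$ receives the budget $T=mB/M$, for the current value of $M$.

1. *Bracket.* For $j=0,1,\dots$, put $M=2^j\Lambda$. If $B<C_1M$, return $x^0$. Otherwise probe index $2^M$ with $m=\Lambda+j$. At the first down, fix $M$ and go to step 2.
2. *Zoom.* Put $h=0$ and $p=0$. Perform rounds until their total weight is at least $53M$. A round has spacing $\ell=2^p$ and weight $m_p=\lceil M/\ell\rceil$.
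   - Probe the 13 indices $h+j\ell$, $|j|\le6$, with $m=10m_p$.
   - If some $i$ among them answers up and $i+\ell$ answers down, *contract*: $h\leftarrow i$ and $p\leftarrow\max\{p-1,0\}$.
   - Otherwise *expand*: $p\leftarrow p+1$.
3. *Vote.* Let $\hat\imath$ be the largest $i$ such that the rounds containing an up at an index $\ge i$ have total weight above $2M$. If there is none, put $\hat\imath=0$.
4. Probe index $\hat\imath+7$ with $m=M$ and return its point $\hat x$ (or $x^0$ if that index is nonpositive).

## 4 Main Results

**Theorem 1 (Convex case).** Let Assumptions 1–3 hold, and let $r_0>0$ and $\alpha\in(0,1)$. Define
$$R=\max\{r_0,\|x^0-x^\star\|\},\qquad\Lambda_R=\log\frac e\alpha+\log\log\frac{eR}{r_0}.$$
ZAP-SG makes at most $N$ oracle calls. There is an absolute constant $C$ such that, if $N\ge C(L_1R+\Lambda_R)$, then with probability at least $1-\alpha$,
$$f(\hat x)-f^\star\le C\left(\frac{L_0R^2}{N^2}+\sigma_2R\sqrt{\frac{\Lambda_R}N}+\sigma R\,\frac{\Lambda_R}N\sqrt{\log_+\frac N{\Lambda_R}}\right).\tag{4}$$
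Consequently, for every $\varepsilon>0$, the output is $\varepsilon$-optimal with probability at least $1-\alpha$ once $N$ exceeds an absolute constant times
$$\underbrace{L_1R}_{\text{entry}}+\underbrace{\sqrt{\frac{L_0R^2}{\varepsilon}}}_{\text{optimization}}+\underbrace{\Lambda_R\Big(1+\frac{\sigma_2^2R^2}{\varepsilon^2}+\frac{\sigma R}\varepsilon\sqrt{\log_+\frac{\sigma R}\varepsilon}\Big)}_{\text{statistical}}.$$
The last bracket is $O(1+\sigma^2R^2/\varepsilon^2)$.

**Remark 1 (Comparison).** If a certificate is available, the choice $r_0=R_0$ recovers (1). A tiny $r_0$ is almost free, since $R/r_0=2^{1000}$ adds less than $7$ to $\Lambda_R$. One run satisfies (4) for every admissible pair $(L_0,L_1)$ that meets the budget condition. The input $\sigma$ may exceed $\sigma_2$ by a factor of nearly $\sqrt{N/\Lambda_R}$ without changing the rate.

A user with one fixed target could instead give a tuned method the largest radius that the budget allows. That guarantee concerns only the chosen $\varepsilon$. Unlike (4), it does not improve when the solution is closer.

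**Theorem 2 (Strongly convex case).** Suppose in addition that $f$ is $\mu$-strongly convex, and let $R=\max\{\|x^0-x^\star\|,\sqrt{\varepsilon/\mu}\}$. The variant in Appendix E takes only $x^0,\mu,\sigma,\varepsilon,\alpha$ as inputs. With probability at least $1-\alpha$, it stops at an $\varepsilon$-optimal point after
$$O\left(L_1R+\sqrt{\frac{L_0}\mu}\,\log_+\frac{\mu R^2}\varepsilon+\Big(1+\frac{\sigma^2}{\mu\varepsilon}\Big)\log\frac e\alpha\right)$$
oracle calls.

The terms that Theorem 1 shares with (1) are necessary even for known parameters. The next result covers the two remaining ones. Its constructions are smooth versions of those of Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024).

For $G>0$ and $c\ne0$, let $H_c:\mathbb R\to\mathbb R$ be the Huber function with
$$H_c(c)=0,\qquad H_c'(x)=G\,\operatorname{clip}_{[-1,1]}\big(4(x-c)/|c|\big).$$
From $x^0=0$ its distance to the solution is $|c|$. It has $L_1=0$ and $L_0=4G/|c|$. Thus $L_0c^2/N^2=4G|c|/N^2$, which is negligible against the errors below for large $N$.

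**Theorem 3 (Price of an unknown distance).** Fix $\sigma,r_0>0$ and any randomized method that makes at most $N$ calls.

**(i)** Let $K\ge16$ be an integer and $G=\sigma\sqrt{\log K/(8N)}$. Let the noise be $\mathcal N(0,\sigma^2/4)$. For some $R\in[r_0,3^Kr_0]$, with probability at least $1/2$,
$$H_R(\hat x)>\frac{GR}4\ge\frac{\sigma R}{12}\sqrt{\frac{\log K}N}.$$

**(ii)** Let $\alpha\le1/8$, and suppose $\pi:=\frac1{2N}\log\frac1{4\alpha}\le\frac14$. Put $G=\frac12\sigma\pi\sqrt{\log(1/\pi)}$. For every $R\ge r_0$, the error exceeds $GR/4$ with probability above $\alpha$ on at least one of two problems: $H_R$ with exact gradients, or $H_{-r_0}$ with an oracle satisfying Assumption 3.

In (i), $\log\log(eR/r_0)\le\log(2K)$, so the iterated logarithm in (4) has the right order. In (ii), the distance, smoothness constants and noise bound of the second problem do not depend on $R$. Any method with a finite guarantee in those parameters must therefore fail on the noiseless problem when $R$ is large. So the last term of (4) is necessary, with $\log(1/\alpha)$ in place of $\Lambda_R$.

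**Proof ideas.** Complete proofs are in the appendices.

- *Sound answers.* Convexity bounds the growth of the accelerated potential by the observed charges plus a martingale. The duplicate sample $g''$ lets the same charges control that martingale.
- *Fast answers.* An account overflows only if $A$ is already large relative to the curvature or the noise.
- *Cheap search.* Dividing a probe's budget by $\ell$ blurs the threshold index by only $2\log_2\ell$. This does not matter at spacing $\ell$.
- *One-sided vote.* Many ups near or above the threshold already identify a good radius. If there are few, a potential argument forces the zoom to reach the threshold.

## 5 Conclusion

The optimal rate for stochastic convex optimization under $(L_0,L_1)$-smoothness can be attained in terms of the true distance and the true variance, without knowing the smoothness constants. The unknown distance adds an iterated logarithm to the confidence term, and this addition is unavoidable.

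The results concern oracle complexity in exact arithmetic. The constants are very large, the bracket queries very distant points, and we report no experiments. We leave open heavy-tailed noise, an unknown $\mu$, and whether the last term of (4) needs $\Lambda_R$ or only $\log(1/\alpha)$.

---

# Supplementary Material

Appendices A–C analyze one probe. We take $C_1\ge2^{37}$, so that $n\ge4^7$ and $n\ge2^{-25}T$. The following facts hold on every trajectory:
$$\eta\le\rho/\gamma,\qquad\sum_{\text{levels}}\rho\le2b,\qquad\sum_{\text{levels}}\rho^2\le\tfrac43b^2,\qquad\|\tilde z\|\le\tfrac r4+b\le\tfrac r2.$$
The point $x$ is a convex combination of the accepted points $\tilde z$ and of $w$, and the weight of $w$ is $A_0/A$. In particular, $\|x\|\le r$. We write $\zeta,\zeta',\zeta''$ for the noise in $g,g',g''$.

## A Concentration toolbox

**Lemma 1.** Put $\bar\gamma=\gamma+\sigma_2\sqrt{mT}$. With probability at least $1-5e^{-m}$, the following three statements hold.

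1. The noise in every call has norm at most $\gamma/(8\sqrt m)$.
2. The squared noise norms of all calls sum to at most $2\bar\gamma^2/m$.
3. For each $u\in\{u_{r/16},u_r,u_{2r}\}$ and at every time, the steps accepted so far satisfy
$$-\sum\eta\langle\zeta,\tilde z-u\rangle\le4b(r+\|u\|).$$

*Proof.* All one-step expectations are conditional on the past. For a call with noise $\zeta$, put $Y=\|\zeta\|^2/\sigma^2$. When $Y>J$ we have $Y/J\le Y-J+1$. Therefore
$$\mathbb E[e^{Y/J};\,Y>J]\le e^{2-J}\le\frac m{2T}.\tag{5}$$

*Statement 1.* We have $mJ\ge3m+\log(T/m)\ge2m+\log T$. By Markov's inequality and a union bound, some call has $Y>mJ$ with probability at most $Te^{1-mJ}\le e^{-m}$. Finally, $\sigma\sqrt{mJ}=\gamma/(8\sqrt m)$.

*Statement 2.* By (5) and the bound $e^y\le1+2y$ on $[0,1]$,
$$\mathbb Ee^{Y/J}\le1+\frac{2\sigma_2^2}{\sigma^2J}+\frac mT.$$
Multiply over at most $T$ calls and apply Markov's inequality. Except with probability $e^{-m}$,
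$$\sum\|\zeta\|^2\le2T\sigma_2^2+2mJ\sigma^2\le2\bar\gamma^2/m.$$

*Statement 3.* Fix $u$ and put $W=r+\|u\|$. For each step, accepted or not, define
$$X=-\frac{m\eta}{bW}\langle\zeta,\tilde z-u\rangle.$$
Define $X''$ in the same way from $\zeta''$, and put $D=X-X''$. Given the history up to $g'$, the variables $X$ and $X''$ are i.i.d. and centered. Since $\eta\le b/\gamma$, we have $64X^2\le Y/J$.

Let
$$V=X-D^2,\qquad P=1+X+\tfrac32X^2-\tfrac34D^2,\qquad a=\max\{|X|,|X''|\}.$$
Then $\mathbb EP=1$. If $a\le1/8$, then $V^2\le\frac32X^2+3D^4\le\frac32X^2+\frac14D^2$, so
$$e^V\le1+V+V^2\le P.$$
If $a>1/8$, then
$$e^V-P\le e^a+a+3a^2\le e^{8a^2}+11a^2\le e^{64a^2}.$$
By (5), it follows that $\mathbb Ee^V\le1+m/T$. Ville's inequality now shows that, except with probability $e^{-m}$,
$$\sum X\le\sum D^2+2m\quad\text{at all times.}$$

Within a level, the accepted steps satisfy $\sum m\eta^2\|g-g''\|^2\le\rho^2$. At most one step is discarded. Under Statement 1, that step has $m\eta^2\|g-g''\|^2\le\rho^2/16$ and $|X|\le m\rho/(8b)$. Hence
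$$\sum D^2\le\frac m{b^2}\cdot\frac{17}{16}\cdot\frac43b^2\le\frac32m.$$
Removing the discarded steps changes $\sum X$ by at most $m/4$. So the sum over accepted steps is at most $4m$, as claimed. A union bound over the three comparators and the first two statements completes the proof. ∎

Appendices B and C work on the event of Lemma 1.

## B Phase I analysis

**Lemma 2.** If $n\ge4L_1r$, then
$$\|g_w\|+\gamma\le8\sqrt n\,e^{\sqrt n/2}\big(\|\nabla f(u_r)\|+L_0r+\gamma\big).$$

*Proof.* Put $\delta=r/\sqrt n$. Telescoping $\|w_t-u_r\|^2$ gives
$$2\delta\sum_{t<n}\langle v_t,w_t-u_r\rangle\le r^2+n\delta^2=2n\delta^2.$$
So some $t$ has $\langle v_t,w_t-u_r\rangle\le\delta$. For this $t$, put $q=u_r+2\delta v_t$. Then $\|q-w_t\|\le4r$, and monotonicity of $\nabla f$ gives
$$\delta\|g_t\|\le\langle g_t,q-w_t\rangle\le4r\big(\|\nabla f(q)\|+\gamma/8\big).$$
Since $2L_1\delta\le\sqrt n/2$, inequality (2) yields $\|\nabla f(q)\|\le e^{\sqrt n/2}(\|\nabla f(u_r)\|+2L_0r)$. The claim follows because $\|g_w\|\le\|g_t\|$. ∎

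## C Phase II analysis: proof of Proposition 1

**Lemma 3 (Potential).** Let $Q$ be the sum of $\eta^2\|g'\|^2$ over the steps accepted so far. For each $u\in\{u_{r/16},u_r,u_{2r}\}$ and at every time,
$$A\big(f(x)-f(u)\big)+\tfrac12\|z\|^2+\tfrac14Q\le\|z\|\,\|u\|+6b(r+\|u\|).\tag{6}$$

*Proof.* Consider an accepted step, and mark the updated values by $+$. We have
$$A^+x^+=(A-k\eta)x+(k+1)\eta\tilde y,$$
with nonnegative coefficients summing to $A^+$. Convexity at $\tilde y$ gives
$$(k+1)f(\tilde y)-kf(x)-f(u)\le\langle\nabla f(\tilde y),\tilde z-u\rangle.$$
Together these imply
$$A^+\big(f(x^+)-f(u)\big)-A\big(f(x)-f(u)\big)\le\eta\langle g,\tilde z-u\rangle-\eta\langle\zeta,\tilde z-u\rangle.$$
Expanding squares,
$$\eta\langle g,\tilde z-u\rangle=\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2+\tfrac{\eta^2}2\big(\|g-g'\|^2-\|g'\|^2\big).$$
The last term is at most $\frac12\chi-\frac14\eta^2\|g'\|^2$.

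Now sum over the accepted steps. Their charges total at most $\frac43b^2$. By Lemma 1, the noise terms total at most $4b(r+\|u\|)$. The initial term satisfies
$$A_0\big(f(w)-f(u)\big)\le A_0\|\nabla f(w)\|\,\|w-u\|\le b(r+\|u\|).$$
Since $z$ starts at $0$ and $b\le r$, we obtain (6). ∎

**The budget is not exhausted.** Take $u=u_r$ in (6). Since $f(x)\ge F(r)$, we get $Q\le4r^2$. An accepted step with $\eta<A/k$ has $\eta\|g'\|=\rho\ge b/\sqrt n$. So there are at most $4r^2n/b^2=2^{20}n$ such steps.

Every other accepted step multiplies $A$ by $1+1/k\ge e^{1/(2k)}$. There are at most $2n+1$ of these at the first level, and at most $4k$ at each later level $k$. Including the discarded steps, the total is below $2^{21}n$. The probe therefore makes at most $n+3\cdot2^{21}n\le T-3$ calls. In particular, an answer down is given only after the last level.

**Proof of (a).** Let $\|z\|>r/4$ and $u=u_{r/16}$. Then
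$$\tfrac12\|z\|^2-\|z\|\,\|u\|>\frac{r^2}{64}>6b(r+\|u\|).$$
So (6) gives $f(x)<F(r/16)$.

**Proof of (b).** Here $\|z\|\le r/4$. Taking $u=u_{2r}$ in (6) gives
$$A\big(f(x)-F(2r)\big)\le\tfrac12r^2+18br\le r^2.$$

**Proof of (c).** The hypothesis implies $n\ge4L_1r$. Put $\lambda=4L_0+4n\bar\gamma/b$. We claim that at the end of level $k$,
$$A\ge\min\{e^{\sqrt n}A_0,\ k^2/\lambda\}.\tag{7}$$

Suppose first that the level ends because $A\ge\bar A$. One possibility is $A\ge k\rho/\gamma\ge k^2/\lambda$. The other is that $A$ grew by the factor $\Gamma$. This gives (7) directly at the first level, and by induction at later levels because $k$ doubles.

Suppose next that the level ends with a discard. If $A\ge k^2/(4L_0)$, then (7) holds. Otherwise, every step of the level satisfies
$$\|\tilde y-y\|\le\min\Big\{\frac{A\|g'\|}{k^2},\frac bn\Big\},\qquad\text{so}\qquad L_0\|\tilde y-y\|\le\tfrac14\|g'\|,\quad L_1\|\tilde y-y\|\le\tfrac14.$$
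Here $A$ denotes the final value at this level, which is also the largest. Assumption 2 then gives
$$\|g-g'\|\le\tfrac12\|g'\|+\|\zeta\|+\tfrac54\|\zeta'\|.$$
Hence each charge satisfies
$$\chi\le7m(A/k)^2\big(\|\zeta\|^2+\|\zeta'\|^2+\|\zeta''\|^2\big).$$
The account overflowed, so Lemma 1 yields $\rho^2<14(A/k)^2\bar\gamma^2$. Thus $A\ge k\rho/(4\bar\gamma)\ge k^2/\lambda$, which proves (7).

We now show that $\nu\le\lambda r/n^2$. By (7) with $k=n$, only the case $A\ge e^{\sqrt n}A_0$ needs an argument. In that case the weight of $w$ in $x$ is below $1/2$, so $\|x\|\le3r/4$. Combining (3) with (6) at $u=u_r$ gives
$$\tfrac14Ar\,\|\nabla f(u_r)\|\le\tfrac14r^2+12br\le\tfrac12r^2,$$
that is, $\|\nabla f(u_r)\|\le2\nu$. By Lemma 2 and $n\ge4^7$,
$$\nu\le512\,e^{-\sqrt n}(\|g_w\|+\gamma)\le2^{12}\sqrt n\,e^{-\sqrt n/2}(2\nu+L_0r+\gamma)\le\frac{2\nu+L_0r+\gamma}{4n^2}.$$
Therefore $\nu\le(L_0r+\gamma)/n^2\le\lambda r/n^2$.

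Finally, $\lambda r/n^2=4L_0r/n^2+2048\,\bar\gamma/n$. Since $n\ge2^{-25}T$ and $J\le4\log_+(T/m)$, this is at most $C_1\big(L_0r/T^2+\phi(T/m)\big)$ for a large enough absolute $C_1$. ∎

## D The radius search: proof of Theorem 1

**Cost accounting.** The bracket uses at most $\sum_j(\Lambda+j)B/(2^j\Lambda)\le4B$ calls. The rounds have total weight below $54M$, so they use at most $13\cdot10\cdot54\,B$ calls. The last probe uses at most $B$ calls. The total is below $2^{13}B=N$.

Put $M^*=\max\{\Lambda,\ 2\log_2\log_2(16R/r_0)\}$, so that $M^*=O(\Lambda_R)$. For a large enough $C$, the hypothesis on $N$ gives
$$B\ge C_1M^*,\qquad B\ge2^{11}C_1L_1R.$$

**The threshold index.** For a given $M$, define
$$\nu^*=C_1\big(L_0R/B^2+\phi(B/M)\big).$$
Let $\iota$ be the least $i\ge1$ with $F(r_i)-F(2r_i)\le\nu^*r_i$. Every $i\ge1$ with $r_i\ge R$ qualifies, so $r_\iota\le2R$. Convexity of $F$ and $F(R)=f^\star$ give
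$$F(2r_\iota)\le f^\star+\nu^*R.\tag{8}$$

**Lemma 4 (Meaning of an answer).** Consider a truthful probe at index $i$ with $T/m=B/M$ and $T\ge B/\ell$, where $\ell\ge1$. If it answers up, then $r_i\le16R$. If it answers down, then $\iota<i+1+2\log_2\ell$.

*Proof.* The first claim is Proposition 1(a), and it is trivial for $i\le0$.

For the second, suppose the answer is down and $1\le i\le\iota-1-2\log_2\ell$. Then $r_i\le R/\ell^2$. Hence $T\ge C_1L_1r_i$ and $r_i/T^2\le R/B^2$. Parts (b) and (c) give
$$F(r_i)\le f(x)\le F(2r_i)+\nu^*r_i.$$
This contradicts the minimality of $\iota$. ∎

For $\ell=2^p$ we have $2p\le\ell$. So in a round of spacing $\ell$,
$$\text{a truthful down at index }i\text{ implies }\iota\le i+\ell.\tag{9}$$

**The bracket.** Except with probability $5\sum_je^{-\Lambda-j}\le8e^{-\Lambda}$, all bracket probes are truthful. The parameter reaches a value $M>\Lambda$ only after an up at index $2^{M/2}$. By Lemma 4, $M$ therefore never exceeds $M^*$, and the early return does not occur. The final down has $T\ge B/M$, so Lemma 4 gives
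$$\iota<2^M+1+2\log_2M\le4\cdot2^M.$$
From now on we condition on the bracket, which fixes $M$ and $\iota$.

**The weight of false answers.** Call a round *bad* if one of its probes is not truthful. Given the past, this has probability at most $65e^{-10m_p}$. Hence
$$\mathbb E\exp(m_p\mathbf 1_{\rm bad})\le1+65e^{-9}\le1+\tfrac1{53}.$$
There are at most $53M$ rounds. By Markov's inequality, except with probability $e^{-M}\le e^{-\Lambda}$, the bad rounds have total weight at most $2M$.

**Lemma 5 (The vote).** On these events, $\hat\imath\ge\iota-2$ and $r_{\hat\imath}\le16R$.

*Proof.* Any family of rounds with total weight above $2M$ contains a round that is not bad. So the second claim follows from Lemma 4.

For the first claim, suppose that the rounds containing an up at an index $\ge\iota-2$ have total weight at most $2M$. Call a round *ordinary* if it is neither of this kind nor bad. The rounds that are not ordinary have total weight at most $4M$.

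Put $S(p)=\sum_{j=1}^pm_j$. Let $\bar p$ be the least integer with $\bar p\ge p$ and $|\iota-h|\le4\cdot2^{\bar p}$. Define
$$\Phi=2S(\bar p)-S(p)\ \ge\ S(p)\ \ge\ 0.$$
Initially $\bar p\le M$, so $\Phi\le2S(M)\le4M$. The weights satisfy $m_p/2\le m_{p+1}\le m_p$. We bound the change of $\Phi$ in three cases.

*Any round.* The center $h$ moves by at most $6\ell$, and $p$ changes by at most one. So $\bar p$ increases by at most two, and $\Phi$ increases by at most $5m_p$.

*An ordinary contraction.* The new center $i$ answered up, so $i<\iota-2$. The index $i+\ell$ answered down, so $\iota\le i+2\ell$ by (9). These inequalities force $\ell\ge2$ and $|\iota-i|\le4(\ell/2)$. The new potential is therefore $S(p-1)\le\Phi-m_p$.

*An ordinary expansion.* Suppose that $|\iota-h|\le4\ell$. Then $h-6\ell$ answers up by (9), and $h+6\ell$ answers down because the round is ordinary. The round would then contract. Hence $\bar p>p$, and the expansion decreases $\Phi$ by $m_{p+1}\ge m_p/2$.

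Since $\Phi\ge0$, the ordinary rounds have total weight at most $2(4M+5\cdot4M)=48M$. All rounds together then weigh at most $52M$. This contradicts the stopping rule. ∎

**The last probe.** By Lemma 5, its radius $\hat r=r_{\hat\imath+7}$ satisfies $32r_\iota\le\hat r\le2^{11}R$. It is truthful except with probability $5e^{-\Lambda}$.

If it answers up, then $f(\hat x)<F(2r_\iota)$. If it answers down, then part (c) applies and gives $f(\hat x)\le F(2r_\iota)+2^{22}\nu^*R$. In both cases, (8) yields
$$f(\hat x)-f^\star\le(1+2^{22})\,\nu^*R.$$
Since $B=2^{-13}N$ and $M=O(\Lambda_R)$, the properties of $\phi$ turn this into (4). The total failure probability is at most $14e^{-\Lambda}\le\alpha$. Solving (4) for $N$ gives the stated complexity. ∎

## E Strongly convex restarts: proof of Theorem 2

Keep $\Lambda=\lceil\log(60/\alpha)\rceil$. For $i\ge0$, put
$$r_i=2^i\sqrt{\varepsilon/\mu},\qquad s_i=\frac{2^{14}C_1\sigma}{\mu r_i},\qquad T_i=\max\{C_1,\ (\Lambda+i)(s_i+s_i^2)\}.$$

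**The method.** A *visit* to scale $i$ runs Probe$(r_i,2^jT_i,\Lambda+i+j)$ for $j=0,1,\dots$ from a fixed center. It ends when a probe answers up. It also ends when a probe answers down with $\nu\le2^{-11}\mu r_i$, which we call a *success*.

The method first visits the scales $0,1,\dots$ from $x^0$, until the first success, at some scale $I$. It then visits $I-1,\dots,0$, each time centered at the latest output. It returns the last output.

**Confidence.** Each scale is visited at most twice. So all probes are truthful except with probability $10e^{-\Lambda}\sum_{i,j}e^{-i-j}\le\alpha$.

**Correctness.** At a success, strong convexity and Proposition 1(b) give
$$\tfrac\mu2\|x-u_{2r_i}\|^2\le f(x)-F(2r_i)\le2^{-11}\mu r_i^2.$$
Thus $\|x-u_{2r_i}\|\le r_i/32$. Since $\|x\|\le r_i$, the point $u_{2r_i}$ is interior to its ball and so equals $x^\star$. The next center is therefore within $r_{i-1}/16$ of $x^\star$, and Proposition 1(a) excludes an up at the next visit. At scale $0$, the gap is at most $2^{-11}\varepsilon$.

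**Cost.** Every probe has $T/m\ge s_i+s_i^2$. Since $\phi(v)\le2\sigma(v^{-1/2}+v^{-1})$, we get $C_1\phi(T/m)\le2^{-12}\mu r_i$. By Proposition 1(c), a visit ends once $T\ge C_1L_1r_i$ and $T^2\ge2^{12}C_1L_0/\mu$.

Assumption 2 at $x^\star$ gives $\mu\le L_0$. A visit therefore costs
$$O\big(L_1r_i+\sqrt{L_0/\mu}+(\Lambda+i)(s_i+s_i^2)\big).$$
If $I\ge1$, then scale $I-1$ answered up, so $r_I\le32R$. This bound also holds when $I=0$. Summing over $i\le I$ proves the theorem, because $r_i$ grows and $s_i$ decays geometrically. ∎

## F Lower bounds: proof of Theorem 3

We have $|H_c'|\le G$ and $H_c(x)\ge G(|x-c|-|c|/8)$. Hence, for $c>0$,
$$H_c(x)\le Gc/4\quad\Longrightarrow\quad x\in[5c/8,\ 11c/8].\tag{10}$$

**(i)** The Gaussian noise satisfies Assumption 3, since $\mathbb Ee^{\zeta^2/\sigma^2}=\sqrt2$. Take $c_i=3^ir_0$ for $0\le i<K$. The corresponding intervals in (10) are disjoint.

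Let $P_i$ be the law of the transcript under $H_{c_i}$, and let $P_\circ$ be its law under the zero function. The chain rule gives
$$\mathrm{KL}(P_i\|P_\circ)\le2NG^2/\sigma^2=\tfrac14\log K.$$
By Fano's inequality, the probability of landing in the correct interval, averaged over $i$, is at most
$$\frac{\frac14\log K+\log2}{\log K}\le\frac12.$$
So some $R=c_i$ has the claimed property.

**(ii)** Put $\Delta(x)=H_{-r_0}'(x)-H_R'(x)$, so that $|\Delta|\le2G$. Define an oracle for $H_{-r_0}$ as follows. With probability $1-\pi$ it returns $H_R'(x)$, and otherwise it returns $H_R'(x)+\Delta(x)/\pi$. This oracle is unbiased, and
$$\mathbb Ee^{\zeta^2/\sigma^2}\le e^{\pi^2\log(1/\pi)}+\pi e^{\log(1/\pi)}\le e.$$
With probability at least $(1-\pi)^N\ge e^{-2\pi N}=4\alpha$, all of its answers equal the exact gradients of $H_R$. This event is independent of the method's internal randomness.

Suppose that on the noiseless problem the error is at most $GR/4$ with probability at least $1/2$; otherwise we are done. By (10), on the second problem we then have $\hat x\ge5R/8$ with probability at least $2\alpha$. On that event, $H_{-r_0}(\hat x)>GR/4$. ∎

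## References

- Attia, A., and Koren, T. (2024). How free is parameter-free stochastic optimization? ICML.
- Borodich, E., and Kovalev, D. (2025). Nesterov finds GRAAL: Optimal and adaptive gradient method for convex optimization. arXiv:2507.09823.
- Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. (2022). Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371.
- Carmon, Y., and Hinder, O. (2022). Making SGD parameter-free. COLT.
- Carmon, Y., and Hinder, O. (2024). The price of adaptivity in stochastic convex optimization. COLT.
- Dvinskikh, D., Gasnikov, A., Lobanov, A., and Latypov, I. (2026). Localize, restart, accelerate: Stochastic optimization under generalized smoothness. arXiv:2609.06555.
- El Bakkali El Kadi, T., and Gorbunov, E. (2026). Acceleration survives heavy tails and generalized smoothness. arXiv:2610.23301.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. SIAM Journal on Computing 23(5).
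- Gaash, O., Levy, K. Y., and Carmon, Y. (2025). Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. arXiv:2502.16492.
- Gorbunov, E., et al. (2025). Methods for convex $(L_0,L_1)$-smooth optimization: Clipping, acceleration, and adaptivity. ICLR.
- Kavis, A., Levy, K. Y., Bach, F., and Cevher, V. (2019). UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. NeurIPS.
- Khaled, A., and Jin, C. (2024). Tuning-free stochastic optimization. ICML.
- Kreisler, I., Ivgi, M., Hinder, O., and Carmon, Y. (2024). Accelerated parameter-free stochastic optimization. COLT.
- Monteiro, R. D. C., and Svaiter, B. F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization 23(2).
- Rudomanov, M., Fomin, I., Gasnikov, A. V., and Stonyakin, F. S. (2026a). Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461.
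- Rudomanov, M., Fomin, I., Gasnikov, A. V., and Stonyakin, F. S. (2026b). Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111.
- Tyurin, A. (2026). Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. ICML.
- Vankov, D., Rodomanov, A., Nedić, A., Sankar, L., and Stich, S. U. (2025). Optimizing $(L_0,L_1)$-smooth functions by gradient methods. ICLR.
- Zhang, J., He, T., Sra, S., and Jadbabaie, A. (2020). Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR.
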